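# Sharp tracking accuracy of Koopman-type inverse operators for stable linear non-minimum phase systems with disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Koopman-type inverse operator computes a feedforward input from $N$ time shifts of the desired output and from its derivatives. Li and Ji proved, without a rate, that such operators can track non-minimum phase systems. We determine their optimal accuracy. Consider a stable continuous-time single-input single-output system of relative degree $r\ge1$ that has finite zeros, none of them imaginary, and references that are bounded together with $q\ge0$ derivatives. Beyond an exact disturbance term, the best worst-case error is asymptotic to an explicit multiple of $N^{-(q+r)}$. With equally spaced shifts centered at the current time, it is asymptotic to an explicit multiple of $(\log N/N)^{q+r}$. If $r$ is known, one step response with a known, sufficiently small noise level $\sigma$ yields the optimum up to $O(\sigma)$, uniformly in $N$. For stable multivariable systems of full row rank on the imaginary axis and sufficiently smooth references, we find the optimal exponent and show that nonlinear functions of the observables cannot improve it.

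## I. INTRODUCTION

The inverse of a linear non-minimum phase (NMP) system has unstable poles. A bounded input that reproduces a desired output therefore depends, in general, on the whole past and future of that output. An implementation reads only finitely many values, and it is natural to ask how much accuracy a given number of values can provide.

Model-based work has mainly studied the length of the preview. Devasia et al. (1996) constructed the bounded noncausal inverse, and Zou and Devasia (1999) showed that truncating its preview causes an exponentially small error. Middleton et al. (2004) and Liu and Seiler (2026) studied the $H_\infty$ performance achievable with preview. Kürkçü and Tomizuka (2025) gave algebraic conditions for causal stable inversion. These results do not restrict the number of reference values that the controller uses.

Data-driven inverses have been developed in discrete time by Eun et al. (2022) and Breukelman et al. (2026), among others. In continuous time, Yan and Devasia (2022) introduced Koopman-type inverse operators for minimum phase systems, with output delays and derivatives as observables.

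The closest work is that of Li and Ji (2023), who extended these operators to stable NMP systems without imaginary zeros. Their Theorem 1 states that, with sufficiently many closely spaced shifts, some gain vector makes the eventual error at most $\epsilon$ plus disturbance terms. For Lipschitz references, their Riemann-sum argument can be made to give $\epsilon=O(\log N/N)$. They give no lower bound, and they do not prove that the gains computed from data achieve this accuracy.

Our tools come from optimal quadrature. The periodic problem was solved by Motornyi (1974) and Zhensykbaev (1977). Distributing nodes according to a power of the weight is an established idea; see Babenko (1976), Ligun and Shumeiko (2000) and Kritzer et al. (2019). Mirkin (2004) showed the importance of high-frequency roll-off when distributed delays are replaced by point delays. In our problem the plant supplies the roll-off: the quadrature acts on the reference *filtered by the plant*, which gains $r$ derivatives.

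The contributions are threefold. To our knowledge, none of these sharp bounds was previously known for the tracking problem.

1. For the single-input single-output (SISO) systems of Li and Ji, we find the optimal rate and its exact constant, for both free and equally spaced shifts. We also find the limiting distribution of optimal shifts.
2. For these systems, with known relative degree and small noise of known size, we attain the optimum from data, up to a term of optimal order in the noise.
3. For stable multivariable systems of full row rank on the imaginary axis and sufficiently smooth references, we identify the integer that determines the optimal rate. The lower bound also covers nonlinear, time-varying functions of observables with fixed shifts.

Section II collects notation and quoted results, and Section III states the problem. Section IV contains the theorems and proofs. Section V gives examples, and Section VI concludes.

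## II. PRELIMINARIES

### A. Notation

We write $\|f\|$ for the supremum norm and $\|f\|_1,\|f\|_2$ for the $L^1,L^2$ norms. Positive constants $c,C$ may change from line to line. They may depend on the plant, on $q$, and on auxiliary objects fixed in a proof. They never depend on $N$, the grid step, the delays or the noise level.

The space $W^m$ consists of functions on $\mathbb R$ whose derivatives of orders $0,\dots,m-1$ are bounded and Lipschitz. We use the Landau–Kolmogorov inequality $\|f^{(i)}\|\le C\max(\|f\|,\|f^{(m)}\|)$, $0<i<m$, without comment. If $f\in W^m$ has $m$ distinct zeros in an interval of length $\ell$, Rolle's theorem gives

$$|f^{(i)}|\le \ell^{m-i}\|f^{(m)}\|\quad\text{on that interval},\qquad 0\le i<m.\tag{1}$$

The degree of a rational matrix is the largest value, over its nonzero entries, of numerator degree minus denominator degree. A rational $H$ without imaginary poles splits as $H_0+H_1$, with $H_0$ polynomial and $H_1$ strictly proper. The *kernel* of $H_1$ is the integrable function $\gamma$ with Fourier transform $H_1(\mathrm i\omega)$. On each open half-line it is a decaying exponential polynomial.

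We set $Hf=H_0(d/dt)f+\gamma*f$, and let $e^{-s\tau}$ act as the delay by $\tau$. On bounded functions and their distributional derivatives, these operators compose by multiplication. A proper scalar $H$ acts by convolution with a finite measure, whose total variation is denoted by $\|H\|_*$.

### B. Koopman method

The Koopman (1931) operator of a flow acts on observables by composition. For the shift flow on reference signals, it maps the observable $y_d(0)$ to the shifted values $y_d(-\tau)$, and its generator produces the derivatives. A Koopman-type inverse expresses the input linearly in finitely many of these observables.

### C. Optimal quadrature

**Fact 1** (Smolyak's lemma; see Bakhvalov, 1971). If $X$ is a convex, centrally symmetric subset of a real vector space and $L_0,\dots,L_n$ are linear functionals, then

$$\inf_{a\in\mathbb R^n}\sup_{f\in X}\Big|L_0f-\sum_{j=1}^na_jL_jf\Big|=\sup\{|L_0f|:f\in X,\ L_1f=\dots=L_nf=0\}.$$

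For $m\ge1$, let $\beta_m$ be the 1-periodic extension of $B_m(x)/m!$ from $[0,1)$, where $B_m$ is the Bernoulli polynomial. Put

$$F_m=\min_{b\in\mathbb R}\int_0^1|\beta_m(x)-b|\,dx.$$

This is the $m$-th Favard constant divided by $(2\pi)^m$. For instance, $F_1=1/4$, $F_2=1/32$ and $F_4=5/6144$. Let $\widetilde W^m$ be the set of 1-periodic $g\in W^m$ with $\|g^{(m)}\|\le1$.

**Fact 2** (Motornyi, 1974; Zhensykbaev, 1977). For all $m,n\ge1$, the smallest worst-case error on $\widetilde W^m$ of a rule $\int_0^1g\approx\sum_{j=1}^na_jg(x_j)$, with arbitrary nodes and weights, is $F_mn^{-m}$.

We use the following consequence. Prescribe points of $\mathbb R/\mathbb Z$ with multiplicities at most $m$ and total multiplicity at most $n$. Then some $g\in\widetilde W^m$ vanishes at them with these multiplicities and satisfies

$$\int_0^1g\ge F_mn^{-m}.\tag{2}$$

For simple points this follows from Facts 1 and 2, because the members of $\widetilde W^m$ that have a zero form a compact set in $C^{m-1}$. For multiple points, let simple points coalesce and use the same compactness with Rolle's theorem.

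## III. PROBLEM STATEMENT

Consider the system

$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu+\mathbf Gw,\qquad y=\mathbf C\mathbf x+h,\qquad t\ge0,\tag{3}$$

with transfer function $P(s)=\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B$. The signals $u,y,w,h$ are scalar until Section IV-C.

**Assumption 1:** The disturbances are measurable, with $|w|\le\bar w$ and $|h|\le\bar h$. Random disturbances are treated path by path.

**Assumption 2:** The matrix $\mathbf A$ is Hurwitz. The function $P$ has at least one finite zero and has no zero on the imaginary axis.

Without finite zeros, $1/P$ is a polynomial and derivatives alone invert the system. If $P(\mathrm i\omega)=0$, none of the linear operators defined below can track a sinusoid of frequency $\omega$.

Let $r\ge1$ be the relative degree and $k=\lim_{s\to\infty}s^rP(s)$. Write

$$1/P=Q+R,$$

where $Q$ is a polynomial with leading term $s^r/k$ and $R\neq0$ is strictly proper. Let $\rho$ be the kernel of $R$, and set

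$$\alpha=\min_{P(z)=0}|\operatorname{Re}z|,\qquad\delta=\int_0^\infty|\mathbf Ce^{\mathbf At}\mathbf G|\,dt.$$

**Assumption 3:** For an integer $q\ge0$ and some $M>0$, the desired output $y_d$ belongs to $M\mathcal Y_q$, where

$$\mathcal Y_q=\{y\in C^{\max(q,r)}(\mathbb R):\|y\|\le1,\ \|y^{(q)}\|\le1\}.$$

The case $q=0$ is the setting of Li and Ji. Our task is to minimize the eventual worst-case tracking error for a given number of shifts. Throughout, $m=q+r$.

## IV. MAIN RESULTS

Part A determines the optimal accuracy. Part B attains it from data. Part C treats multivariable systems and nonlinear operators.

### A. Koopman-type operator and its optimal performance

**Definition 1:** A Koopman-type operator with $N$ delays $\tau_j\in\mathbb R$ and real gains $d_i,\kappa_j$ is the law $u=Ky_d$, where

$$K(s)=\sum_{i=0}^rd_is^i+\sum_{j=1}^N\kappa_je^{-s\tau_j}.\tag{4}$$

It is *uniform* if its delays are $j\Delta$, $-N/2<j\le N/2$, for some $\Delta>0$. Its nominal error is

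$$E(K)=\sup_{y\in\mathcal Y_q}\|(PK-1)y\|.$$

Let $E_N$ be the infimum of $E(K)$ over all operators with $N$ delays, and let $E_N^{\rm u}$ be the infimum over the uniform ones.

*Remark 1:* Negative delays are previews. The operator of Li and Ji is the uniform operator with $N$ even.

**Theorem 1:** Let Assumption 2 hold, let $q\ge0$, and put $Z=\int_{\mathbb R}|\rho|^{1/(m+1)}$.

(a) For every $K$ and every initial state,

$$\sup_{y_d,w,h}\ \limsup_{t\to\infty}|y(t)-y_d(t)|=ME(K)+\delta\bar w+\bar h,\tag{5}$$

where the supremum is over the signals allowed by Assumptions 1 and 3.

(b) With free delays,

$$\lim_{N\to\infty}N^mE_N=|k|F_mZ^{m+1}.\tag{6}$$

If $K_N$ has $N$ delays and $E(K_N)/E_N\to1$, then for every $t$ the fraction of its delays in $(-\infty,t]$ tends to $Z^{-1}\int_{-\infty}^t|\rho|^{1/(m+1)}$.

(c) With uniform delays,

$$\lim_{N\to\infty}\Big(\frac N{\log N}\Big)^mE_N^{\rm u}=|k|F_m\|\rho\|_1\Big(\frac{2m}\alpha\Big)^m.\tag{7}$$

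**Proof.** We start with (a). The function $\xi(t)=\int_{-\infty}^te^{\mathbf A(t-\tau)}\mathbf By_d(\tau)\,d\tau$ is of class $C^{r+1}$ and satisfies $\dot\xi=\mathbf A\xi+\mathbf By_d$. Hence $\mathbf x_*=K\xi$ solves $\dot{\mathbf x}_*=\mathbf A\mathbf x_*+\mathbf Bu$, and $\mathbf C\mathbf x_*=PKy_d$. Therefore

$$y(t)-y_d(t)=((PK-1)y_d)(t)+\mathbf Ce^{\mathbf At}(\mathbf x(0)-\mathbf x_*(0))+\int_0^t\mathbf Ce^{\mathbf A\tau}\mathbf Gw(t-\tau)\,d\tau+h(t).$$

This proves the inequality $\le$ in (5).

For the converse, the class $\mathcal Y_q$ is invariant under shifts and sign changes. We can thus choose $y_0\in\mathcal Y_q$ with $((PK-1)y_0)(0)$ arbitrarily close to $E(K)$. Take a smooth $\chi$ supported in $(-1,1)$ with $0\le\chi\le1=\chi(0)$. Let $y_d$ be the $2L$-periodic extension of $M\chi(t/L)y_0(t)/(1+C/L)$ from $[-L,L]$. For suitable $C$ and all $L\ge1$, it lies in $M\mathcal Y_q$.

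Take $h=\bar h$, and let $w$ be $2L$-periodic with $w(-\tau)=\bar w\operatorname{sgn}(\mathbf Ce^{\mathbf A\tau}\mathbf G)$ for $0\le\tau<2L$. Let $t\to\infty$ along $2L\mathbb Z$, and then let $L\to\infty$. Since $PK-1$ acts by a finite measure, dominated convergence proves (a).

Parts (b) and (c) rest on three lemmas. The first relates tracking to quadrature with weight $\rho$.

**Lemma 1:** Fix the delays.

(i) The infimum of $E(K)$ over the gains equals $\sup|\int\rho f|$. The supremum is over all $f(t)=(Py)(-t)$ with $y\in\mathcal Y_q$ such that $f(\tau_j)=0$ for all $j$ and $f^{(i)}(0)=0$ for $0\le i\le r$.

(ii) Suppose that $f\in W^m$ has compact support in $\mathbb R\setminus\{0\}$ and vanishes at the delays. Then, for all gains,

$$\Big|\int\rho f\Big|\le E(K)\Big(\frac{\|f^{(m)}\|}{|k|}+C\sum_{i<m}\|f^{(i)}\|\Big).\tag{8}$$

**Proof.** For $f(t)=(Py)(-t)$, the identity $y=(Q+R)Py$ gives

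$$y(0)=(Q(-d/dt)f)(0)+\int\rho f.$$

Also,

$$(PKy)(0)=\sum_i(-1)^id_if^{(i)}(0)+\sum_j\kappa_jf(\tau_j).$$

Shift invariance and Fact 1 give (i).

For (ii), let $f_\epsilon$ be a standard mollification of $f$, with $\epsilon$ so small that $f_\epsilon$ vanishes near zero. Put $y_\epsilon=(Q+R)[f_\epsilon(-\cdot)]$. This function is smooth. Since $q<m$, both $\|y_\epsilon\|$ and $\|y_\epsilon^{(q)}\|$ are at most the bracket in (8). Finally,

$$((PK-1)y_\epsilon)(0)=\sum_j\kappa_jf_\epsilon(\tau_j)-\int\rho f_\epsilon\longrightarrow-\int\rho f.\qquad\blacksquare$$

**Lemma 2:** Let $\Lambda$ be smooth on $\mathbb R$, with $\lambda(t):=\Lambda'(t)\ge c/(1+t^2)$. Let $\Delta\to0$ and $T\to\infty$ in such a way that $\int_{|t|>T-1}|\rho|=o(\Delta^m)$; the value $T=\infty$ is allowed. Suppose that the delays include every $\tau$ with $|\tau|\le T$ and $\Lambda(\tau)\in\Delta\mathbb Z$. Then

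$$\limsup\ \Delta^{-m}\inf_{\rm gains}E(K)\le|k|F_m\int|\rho|\lambda^{-m}.$$

**Proof.** Let $f$ be as in Lemma 1(i). All estimates below are uniform in $f$. Since $s^rP$ is proper, we have $f\in C^m$ and $\|f^{(i)}\|\le C$ for $i\le m$.

Let $|t|\le T-1$ and $\ell=C_1\Delta(1+t^2)$, with $C_1$ a large constant. If $\ell\le1$, then $\Lambda$ increases by at least $m\Delta$ on $[t,t+\ell]$, so this interval contains $m$ delays. By (1),

$$|f^{(i)}(t)|\le C\big(\Delta(1+t^2)\big)^{m-i},\qquad i<m,\quad|t|\le T-1.\tag{9}$$

If $\ell>1$, then (9) follows from $\|f^{(i)}\|\le C$.

Differentiating $y=(Q+R)Py$ exactly $q$ times gives

$$|f^{(m)}(t)|\le|k|+C\sum_{i<m}|f^{(i)}(t)|+|k|\int|\rho(\tau)f^{(q)}(t+\tau)|\,d\tau.$$

By (9), the derivatives of order less than $m$ tend to zero on compact sets. They are also bounded, and $\rho$ is integrable. Hence $|f^{(m)}|\le|k|+o(1)$ uniformly on compact sets.

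Fix $\chi\in C_c^\infty(\mathbb R)$. Define $g(\Lambda(t))=\chi(t)f(t)/\lambda(t)$, and set $g=0$ outside $\Lambda(\mathbb R)$. The function $g$ is supported in a fixed compact set. For small $\Delta$ it vanishes on $\Delta\mathbb Z$, and

$$g^{(m)}(\Lambda(t))=\chi(t)\lambda(t)^{-m-1}f^{(m)}(t)+O(\Delta).$$

Let $b$ attain the minimum defining $F_m$. The Euler–Maclaurin formula and $\int g^{(m)}=0$ give

$$\int\chi f=\int g=(-\Delta)^m\int\big(\beta_m(x/\Delta)-b\big)g^{(m)}(x)\,dx.$$

The bounded functions $|\beta_m(x/\Delta)-b|$ converge weak-$*$ to their mean $F_m$. Consequently,

$$\Big|\int\chi f\Big|\le\Delta^m\Big(|k|F_m\int|\chi|\lambda^{-m}+o(1)\Big).$$

By (9) and the tail assumption,

$$\Big|\int(\rho-\chi)f\Big|\le C\Delta^m\int|\rho-\chi|(1+t^2)^m\,dt+o(\Delta^m),$$

with $C$ independent of $\chi$. Take the upper limit, and then let $\chi\to\rho$ in $L^1((1+t^2)^mdt)$. Since $\lambda^{-m}\le C(1+t^2)^m$, Lemma 1(i) gives the claim. $\blacksquare$

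**Lemma 3:** Let $\Omega$ be an open interval, possibly unbounded, and let $0<\ell<\int_\Omega|\rho|^{1/(m+1)}$. Consider any $N\ge1$ delays, of which $N_\Omega$ lie in $\Omega$. There is an $f\in W^m$, compactly supported in $\Omega\setminus\{0\}$ and vanishing at the delays, such that

$$\|f^{(m)}\|\le1+\frac C{\sqrt N},\qquad\|f^{(i)}\|\le\frac C{\sqrt N}\ \ (i<m),\qquad\int\rho f\ge\frac{F_m\ell^{m+1}}{(N_\Omega+C\sqrt N)^m}.$$

**Proof.** Choose a finite union $J$ of disjoint compact intervals in $\Omega\setminus\{0\}$ such that $\rho\ne0$ on $J$ and $Z_J:=\int_J|\rho|^{1/(m+1)}\ge\ell$. On $J$, define

$$\lambda=|\rho|^{1/(m+1)}/Z_J,\qquad\Lambda(t)=\int_{J\cap(-\infty,t]}\lambda.$$

The map $\Lambda$ sends the components of $J$ smoothly onto consecutive intervals that fill $[0,1]$.

Prescribe simple zeros at $\Lambda(\tau_j)$ for $\tau_j\in J$, and at $\lceil\sqrt N\rceil$ equally spaced points of $\mathbb R/\mathbb Z$. Prescribe zeros of multiplicity $m$ at the images of the endpoints of the components. Where points coincide, keep the larger multiplicity. The total multiplicity is at most $N_\Omega+C\sqrt N$.

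Take $g$ from (2). By (1), $\|g^{(i)}\|\le C/\sqrt N$ for $i<m$. Set

$$f=\operatorname{sgn}(\rho)\,\lambda^{-m}\,(g\circ\Lambda)\quad\text{on }J,\qquad f=0\quad\text{elsewhere}.$$

The endpoint conditions ensure that $f\in W^m$. On $J$ we have $f^{(m)}=\operatorname{sgn}(\rho)\,g^{(m)}\circ\Lambda+O(N^{-1/2})$, and the lower derivatives are $O(N^{-1/2})$. Finally, $\int\rho f=Z_J^{m+1}\int_0^1g$. $\blacksquare$

*Proof of (b).* The function $|\rho|^{1/(m+1)}$ is piecewise continuous and decays exponentially. For every $\epsilon>0$ it therefore has a smooth majorant $\mu\ge c/(1+t^2)$ with $\int\mu\le Z+\epsilon$.

Put $\lambda=\mu/\int\mu$ and $\Lambda(t)=\int_{-\infty}^t\lambda$, and choose the delays by $\Lambda(\tau_j)=j/(N+1)$. Lemma 2, with $\Delta=1/(N+1)$ and $T=\infty$, gives

$$\limsup N^mE_N\le|k|F_m\int|\rho|\lambda^{-m}\le|k|F_m(Z+\epsilon)^{m+1}.$$

Lemma 3 with $\Omega=\mathbb R$, together with (8), gives $\liminf N^mE_N\ge|k|F_m\ell^{m+1}$ for every $0<\ell<Z$. This proves (6).

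Now suppose that $E(K_N)/E_N\to1$, and fix $t$. Pass to a subsequence along which the fraction of delays in $(-\infty,t]$ tends to some $\theta_1$, and put $\theta_2=1-\theta_1$. Let $Z_1,Z_2$ be the integrals of $|\rho|^{1/(m+1)}$ over $(-\infty,t)$ and $(t,\infty)$.

Apply Lemma 3 on each of these half-lines for which $Z_i>0$. The resulting functions have disjoint supports. Applying (8) to their sum and using (6), we obtain

$$\sum_{i:\,Z_i>0}Z_i^{m+1}\theta_i^{-m}\le(Z_1+Z_2)^{m+1}.$$

Hölder's inequality gives the reverse inequality, with equality only when $\theta_i=Z_i/Z$. This proves (b).

*Proof of (c).* For the upper bound, take

$$\Lambda(t)=t,\qquad\Delta=(1+\epsilon)\frac{2m\log N}{\alpha N},\qquad T=(N/2-1)\Delta.$$

The kernel $\rho$ is bounded by a polynomial times $e^{-\alpha|t|}$. Its tail integral is thus at most $N^{-(1+\epsilon)m+o(1)}=o(\Delta^m)$. Apply Lemma 2 and let $\epsilon\to0$.

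The lower bound needs two estimates. The first is

$$E(K)\ge ce^{-\alpha T}\quad\text{whenever all }|\tau_j|\le T.\tag{10}$$

To prove it, choose a zero $z$ of $P$ with $|\operatorname{Re}z|=\alpha$. Suppose that $\operatorname{Re}z<0$; the other case is symmetric. Since $z$ is a pole of $R$, there is a complex polynomial $D$ with $D(d/dt)\rho=e^{zt}$ on $t>0$.

Fix $\chi\in C_c^\infty(0,\infty)$ with $\int\chi(t)e^{zt}dt\ne0$, and put $f=D(-d/dt)\chi(\cdot-T)$. Then $|\int\rho f|=ce^{-\alpha T}$, while the norms of $f$ and its derivatives do not depend on $T$. Applying (8) to the real and imaginary parts of $f$ gives (10).

For the second estimate, let $\eta(\Delta)$ be the infimum of $E(K)$ over operators with any finite number of delays in $\Delta\mathbb Z$. We claim that

$$\liminf_{\Delta\to0}\Delta^{-m}\eta(\Delta)\ge|k|F_m\|\rho\|_1.\tag{11}$$

By (2), there is a $g\in\widetilde W^m$ with $g(0)=0$ and $\int_0^1g\ge F_m$. For $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $|\chi|\le1$, set $f(t)=\Delta^m\chi(t)g(t/\Delta)$. Then $\|f^{(m)}\|\le1+O(\Delta)$, the lower derivatives are $O(\Delta)$, and

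$$\Delta^{-m}\int\rho f\longrightarrow\int\rho\chi\cdot\int_0^1g.$$

Applying (8) and taking the supremum over $\chi$ proves (11). Moreover, $\eta(\Delta)\ge\eta(\Delta/l)$ for every positive integer $l$. Together with (11), this shows that $\eta$ is bounded away from zero on $[\Delta_0,\infty)$ for every $\Delta_0>0$.

Choose uniform operators $K_N$, with steps $\Delta_N$, such that $E(K_N)/E_N^{\rm u}\to1$. The upper bound gives $E(K_N)\le N^{-m+o(1)}$, so $\Delta_N\to0$. By (10) with $T=N\Delta_N/2$,

$$\Delta_N\ge(1-o(1))\frac{2m\log N}{\alpha N}.$$

Combining this with (11) completes the proof of Theorem 1. $\blacksquare$

*Remark 2:* With $q=0$, Theorem 1 gives the tracking guarantee of Li and Ji with the optimal rate and the smallest possible $\delta$. A single operator serves all bounded $C^r$ references, with no bound on their derivatives. Lemma 2 also shows that the delays outside $[-C\log N,C\log N]$ can be discarded from the construction in (b). By (10), the window cannot be of smaller order.

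### B. Data-driven pseudoinverse approach for optimal operator design

Suppose now that $r$ is known, while the matrices and the order of (3) are unknown. Apply a unit step from rest, and record the output $\tilde S$ on $[0,1]$. Let $S$ be the noise-free response, and assume a known bound

$$\|\tilde S-S\|_2\le\sigma.\tag{12}$$

Under Assumption 1, every $\sigma\ge\delta\bar w+\bar h$ is such a bound.

We use the classical method of repeated integration (Diamessis, 1965). Put $(\mathcal If)(t)=\int_0^tf$. For $l=r,r+1,\dots$, use the pseudoinverse to solve

$$\min_{a_i,b_i}\Big\|\tilde S+\sum_{i=0}^{l-1}a_i\mathcal I^{l-i}\tilde S-\sum_{i=0}^{l-r}b_i\mathcal I^{l-i}1\Big\|_2.\tag{13}$$

Stop at the first $l$ for which the minimum is at most $\sqrt\sigma$, and set

$$\hat P(s)=\frac{\sum_ib_is^i}{s^l+\sum_ia_is^i}.$$

Let $\hat E$ be the nominal error computed with $\hat P$ in place of $P$.

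**Theorem 2:** Under Assumption 2, there are $\sigma_0,c,C>0$, depending only on $P$, such that the following statements hold for $0<\sigma\le\sigma_0$.

(a) For every record satisfying (12), the procedure stops and returns a stable $\hat P$ of relative degree $r$. Let $\mathcal K$ be any set of operators (4) that contains zero. If $\hat K\in\mathcal K$ satisfies $\hat E(\hat K)\le\inf_{\mathcal K}\hat E+\sigma$, then

$$E(\hat K)\le\inf_{\mathcal K}E+C\sigma.$$

In particular, let $\mathcal K$ consist of all operators with $N$ delays. Then, under Assumptions 1 and 3,

$$\limsup_{t\to\infty}|y(t)-y_d(t)|\le M(E_N+C\sigma)+\delta\bar w+\bar h.$$

(b) Consider any rule that maps records to operators with $N$ delays. For one of the two plants $P$ and $(1+\sigma/\|S\|_2)P$, and for a record satisfying (12) for that plant, its nominal error is at least $\max(E_N,c\sigma)$.

**Proof.** Let $n_0$ be the degree of the denominator of $P$ in lowest terms. A relation

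$$\sum_{i=0}^la_i\mathcal I^{l-i}S=\sum_{i=0}^{l-r}b_i\mathcal I^{l-i}1$$

on $[0,1]$ extends to $[0,\infty)$ by analyticity. It is therefore equivalent to $(\sum a_is^i)P=\sum b_is^i$. If $\sum a_is^i$ has degree less than $n_0$, all the coefficients must vanish.

Consider (13) with $\tilde S=S$. For $l<n_0$, the function $S$ and the regressors are linearly independent, so the minimum is positive. For $l=n_0$, the regressors are independent and the true coefficients give zero residual.

Under (12), the Gram matrices and the right-hand sides of the normal equations change by $O(\sigma)$. For small $\sigma$, the minima for $l<n_0$ therefore stay above a positive constant. For $l=n_0$, the minimum and the coefficient errors are $O(\sigma)$. Hence the procedure stops at $n_0$, and $\hat P$ is stable, has relative degree $r$, and has no imaginary zeros.

Let $H$ be either $P/\hat P-1$ or $\hat P/P-1$. It is proper, and its numerator coefficients are $O(\sigma)$. Its denominator ranges over a compact set of polynomials of fixed degree without imaginary roots. Thus $H(\infty)=O(\sigma)$, and both $H(\mathrm i\omega)-H(\infty)$ and its $\omega$-derivative have $L^2$ norm $O(\sigma)$.

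The kernel $\gamma$ of $H-H(\infty)$ satisfies $\|\gamma\|_1\le\sqrt\pi\,\|(1+t^2)^{1/2}\gamma\|_2$ by the Cauchy–Schwarz inequality. Plancherel's theorem now gives $\|H\|_*\le C\sigma$. The identity

$$PK-1=(P/\hat P)(\hat PK-1)+(P/\hat P-1)$$

shows that $E(K)\le(1+C\sigma)\hat E(K)+C\sigma$ for every $K$. The same holds with $E$ and $\hat E$ exchanged. Since $\inf_{\mathcal K}E\le E(0)=1$, part (a) follows.

For (b), put $\beta=\sigma/\|S\|_2$. The record $S$ is admissible for both plants. They have the same $E_N$, because the gains can be rescaled. Let $K$ be the operator returned for this record, and put $g=P(0)K(0)$. On the constant reference $1$, the two nominal errors are $|g-1|$ and $|(1+\beta)g-1|$. The larger is at least $\beta/(2+\beta)\ge c\sigma$. $\blacksquare$

*Remark 3:* For fixed delays, minimizing $\hat E$ is a convex problem. Large random disturbances can be handled by the Monte Carlo averaging of Li and Ji. Suppose that $L$ records have independent zero-mean errors whose expected squared $L^2$ norms are at most $\sigma_1^2$. By Markov's inequality, their average satisfies (12) with $\sigma=\sigma_1/\sqrt{L\epsilon}$, with probability at least $1-\epsilon$. Thus $O(N^{2m}/\epsilon)$ experiments suffice for the rate $N^{-m}$.

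### C. Multivariable systems and nonlinear operators

Let (3) now have $p$ outputs and at least $p$ inputs. Signals are measured in the Euclidean norm, and the gains in (4) are matrices. Define

$$\nu=\min\{\deg v:\ v\text{ is a non-polynomial rational row and }vP\text{ is polynomial}\},\tag{14}$$

with $\nu=\infty$ if there is no such row. For a SISO system satisfying Assumption 2, every admissible $v$ is a polynomial multiple of $1/P$, so $\nu=r$.

We also consider the general laws

$$u(t)=\Psi\Big(t,\ \big(y_d^{(i)}(t-\tau_j)\big)_{0\le i\le i_0,\ 0\le j\le N}\Big),\qquad\tau_0=0.\tag{15}$$

Here the delays are fixed and $i_0$ is arbitrary. The map $\Psi$ is Borel and is bounded, uniformly in $t\ge0$, on bounded sets of observables. This includes feedforward neural networks with continuous activations.

**Theorem 3:** Suppose that $\mathbf A$ is Hurwitz and $\operatorname{rank}P(\mathrm i\omega)=p$ for all real $\omega$. There is an integer $r\ge1$, depending only on $P$ and equal to $\deg P^{-1}$ when $P$ is square, for which the following statements hold. This $r$ is used in (4) and in $\mathcal Y_q$.

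(a) If $\nu=\infty$, an operator without delays has $E(K)=0$.

(b) If $\nu<\infty$ and $q\ge r$, then $E_N\le CN^{-(q+\nu)}$ for all $N\ge1$.

(c) If $\nu<\infty$, $q\ge0$ and $N\ge1$, then with $w=h=0$ every law (15) satisfies

$$\mathcal E:=\sup_{y_d\in\mathcal Y_q\cap C^\infty}\ \limsup_{t\to\infty}|y(t)-y_d(t)|\ge cN^{-(q+\nu)}.$$

The constants depend only on $P$ and $q$.

**Proof.** Apply unimodular column operations to the polynomial matrix $\det(s\mathbf I-\mathbf A)P(s)$. They bring it to the form $[D\ \ 0]$, with $D$ square, nonsingular and column reduced (Kailath, 1980, Section 6.3). Column reduced means that the leading coefficient vectors of the columns are linearly independent.

Let $V$ consist of the first $p$ columns of the transformation, and $U$ of the first $p$ rows of its inverse. Both are polynomial, and

$$\tilde P:=PV=\Gamma(s)\operatorname{diag}(s^{-\nu_i}),\qquad P=\tilde PU,$$

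for some integers $\nu_i$, with $\Gamma$ and $\Gamma^{-1}$ proper. The matrix $\tilde P$ is stable. By the rank assumption, $H=\tilde P^{-1}$ has no imaginary poles.

Row $i$ of $H$ has degree $\nu_i$. Since $HP=U$ has nonzero polynomial rows and $P$ is strictly proper, we have $\nu_i\ge1$. By (14), every non-polynomial row of $H$ has $\nu_i\ge\nu$.

The matrix $VH$ is a right inverse of $P$. Put $r=\deg(VH)\ge1$. Then $V=(VH)\tilde P$ has degree at most $r-1$. If $\nu=\infty$, then $H$ is polynomial, and $K=VH$ proves (a).

*Proof of (b).* Write $H=H_0+H_1$, with $H_0$ polynomial and $H_1$ strictly proper, and put $\mu=q+\nu$. Choose the delays by $\frac12+\frac1\pi\arctan\tau_j=j/(N+1)$.

Let $X$ be the set of scalar $f\in W^\mu$ with $\|f^{(i)}\|\le1$ for all $i\le\mu$. If $f\in X$ vanishes at the delays, the argument for (9) gives $|f(t)|\le C((1+t^2)/N)^\mu$. By Fact 1, each entry $\gamma$ of the kernel of $H_1$ therefore admits weights $\gamma_j$ with

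$$\sup_{f\in X}\Big|\int\gamma f-\sum_j\gamma_jf(\tau_j)\Big|\le CN^{-\mu}.$$

Use zero weights for zero entries, and collect the sums $\sum_j\gamma_je^{-s\tau_j}$ in a matrix $H_N$. For $K_0=V(H_0+H_N)$ we have $PK_0-\mathbf I=\tilde P(H_N-H_1)$, so

$$((PK_0-\mathbf I)y)_a=\sum_{i,l}(H_N-H_1)_{il}\big(\tilde P_{ai}y_l\big).$$

Only indices with $\nu_i\ge\nu$ contribute. For these, $\tilde P_{ai}y_l\in CX$ whenever $y\in\mathcal Y_q$. Since $X$ is invariant under shifts and reflection, the error of $K_0$ is at most $CN^{-\mu}$.

It remains to obtain the form (4). The polynomial $VH_0=VH-VH_1$ has degree at most $r$. The term $VH_N$ uses delayed derivatives of order at most $r-1$. In this term, replace each $s^i$ by $((1-e^{-\epsilon s})/\epsilon)^i$.

Because $q\ge r$, these derivatives are uniformly Lipschitz on $\mathcal Y_q$. For fixed $N$, the input thus changes by $O(\epsilon)$ uniformly. The new operator has at most $rN$ delays, so $E_{rN}\le CN^{-\mu}$. Since $E_N$ is nonincreasing and at most one, (b) follows.

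*Proof of (c).* Let $v$ attain the minimum in (14). The identity $v=(vP)VH$ shows that $v$ has no imaginary poles and that $vP\ne0$. In particular, $\nu\ge1$.

Let $\gamma\ne0$ be the kernel of the strictly proper part of $v$. After changing the sign of $v$ if necessary, some component satisfies $\gamma_l\ge c$ on a compact interval $J\subset\mathbb R\setminus\{0\}$ of positive length.

Divide the middle third of $J$ into $2N$ cells of length $3\theta$, so that $\theta=|J|/(18N)$. At least $N$ cells have no delay in their interior. On the middle third of each such cell, place a rescaled copy of a fixed nonnegative smooth bump, with height $c\theta^q$. For small $c$, the sum $g$ of these bumps satisfies

$$\|g\|\le1,\qquad\|g^{(q)}\|\le1,\qquad\int g\ge c\theta^q.$$

It vanishes within distance $\theta$ of each of $\tau_0,\dots,\tau_N$.

Put $y_d(t)=\mathbf e_l\sum_{n\in\mathbb Z}g(nL-t)$, where $\mathbf e_l$ is the $l$-th coordinate vector. For large $L$, this reference lies in $\mathcal Y_q$, and all observables in (15) vanish on the windows $|t-nL|<\theta$. On these windows we also have

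$$(vy_d)(t)=(\gamma*y_d)(t)\ge c\theta^q.\tag{16}$$

Indeed, the $n$-th translate contributes $\int\gamma_l(\tau+t-nL)g(\tau)\,d\tau\ge c\theta^q$, and the contribution of the others tends to zero as $L\to\infty$. Fix such an $L$.

Let $u_\pm$ be the inputs produced by the references $\pm y_d$. They are bounded and agree on the windows. Put $u=(u_+-u_-)/2$, extended by zero to negative times, and $e=Pu-y_d$. The function $e$ is bounded. For $t\ge0$ it is half the difference of the two tracking errors, so $\limsup_{t\to\infty}|e(t)|\le\mathcal E$.

In the sense of distributions,

$$(vP)u=vy_d+ve.$$

The left side vanishes on the windows, because $vP$ is a differential operator. Take a smooth $\psi\ge0$ supported in $(-\theta,\theta)$, with $\int\psi=1$ and $\|\psi^{(i)}\|_1\le C\theta^{-i}$ for $i\le\nu$. Test the identity against $\psi(\cdot-nL)$, and move the derivatives in $ve$ onto $\psi$. Letting $n\to\infty$ and using (16), we obtain

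$$c\theta^q\le(C\theta^{-\nu}+\|\gamma\|_1)\,\mathcal E.$$

Hence $\mathcal E\ge c\theta^{q+\nu}$, which proves (c). $\blacksquare$

*Remark 4:* For SISO systems and every $q\ge0$, part (c) shows that no law (15) improves the order in (6). We do not claim that the constant in (6) is optimal among nonlinear laws. We also impose no bound on the gains, and the difference quotients used in (b) can make them large.

## V. ANALYTICAL EXAMPLES

The values in this section are obtained from the formulas of Section IV, without simulation.

### A. The system of Li and Ji

Their test system has

$$P(s)=\frac{(s-1)(s+2)}{s^4+3.5s^3+5.5s^2+4s+1},\qquad\frac1{P(s)}=s^2+2.5s+5+\frac5{s-1}-\frac1{s+2}.$$

Thus $r=2$ and $k=\alpha=1$. The kernel is $\rho(t)=-5e^t$ for $t<0$ and $\rho(t)=-e^{-2t}$ for $t>0$. Hence $\|\rho\|_1=11/2$ and $Z=(m+1)(5^{1/(m+1)}+1/2)$. Theorem 1 gives the following asymptotic values, with rounded coefficients.

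| Reference class | $E_N$ | $E_N^{\rm u}$ | Optimal share of previews (free delays) |
|---|---|---|---|
| $q=0$ | $9.11\,N^{-2}$ | $2.75\,(\log N/N)^2$ | 77% |
| $q=2$ | $59.7\,N^{-4}$ | $18.3\,(\log N/N)^4$ | 73% |

### B. A multivariable system

Take

$$P(s)=\frac{s-1}{(s+1)^3}\begin{pmatrix}1&0\\s&1\end{pmatrix},$$

for which $r=3$. The matrix factor is unimodular. Hence $vP$ is polynomial exactly when $v$ is a polynomial row multiplied by $(s+1)^3/(s-1)$, and so $\nu=2$. For $q\ge3$, the optimal error is of order $N^{-(q+2)}$. The zeros of $P$ at infinity have orders 1 and 3, so $\nu$ need not equal any of these orders.

## VI. CONCLUSIONS

For stable SISO systems with finite zeros, none of them imaginary, the best Koopman-type operator with $N$ delays has nominal error asymptotic to $|k|F_mZ^{m+1}N^{-m}$, where $m=q+r$. Uniform operators lose a factor of order $(\log N)^m$. Learning from a step response with small noise level $\sigma$ adds an error of order $\sigma$, independently of $N$. For stable multivariable systems of full row rank on the imaginary axis and $q\ge r$, the optimal exponent is $q+\nu$, also among the nonlinear laws (15). We leave open the exact constants for nonlinear laws and for multivariable systems, and the multivariable upper bound for $q<r$.

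## REFERENCES

1. V. F. Babenko. Asymptotically sharp bounds for the remainder for the best quadrature formulas for several classes of functions. *Math. Notes*, 19:187–193, 1976.
2. N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 11:244–249, 1971.
3. E. Breukelman, T. Shinohara, J. Lee, and H. Sandberg. Data-driven unknown input reconstruction for MIMO systems with convergence guarantees. arXiv:2604.08018, 2026.
4. S. Devasia, D. Chen, and B. Paden. Nonlinear inversion-based output tracking. *IEEE Trans. Automat. Control*, 41:930–942, 1996.
5. J. E. Diamessis. A new method for determining the parameters of physical systems. *Proc. IEEE*, 53:205–206, 1965.
6. Y. Eun, J. Lee, and H. Shim. Data-driven inverse of linear systems and application to disturbance observers. arXiv:2211.07120, 2022.
7. T. Kailath. *Linear Systems*. Prentice-Hall, 1980.
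8. B. O. Koopman. Hamiltonian systems and transformation in Hilbert space. *Proc. Natl. Acad. Sci.*, 17:315–318, 1931.
9. P. Kritzer, F. Pillichshammer, L. Plaskota, and G. W. Wasilkowski. On alternative quantization for doubly weighted approximation and integration over unbounded domains. arXiv:1907.04015, 2019.
10. B. Kürkçü and M. Tomizuka. Algebraic control: Complete stable inversion with necessary and sufficient conditions. arXiv:2501.00172, 2025.
11. Y. Li and X. Ji. Koopman-type inverse operator for linear non-minimum phase systems with disturbances. arXiv:2305.04158, 2023.
12. A. A. Ligun and A. A. Shumeiko. On asymptotically optimal weight quadrature formulas on classes of differentiable functions. *Ukr. Mat. Zh.*, 52:234–248, 2000.
13. J. Liu and P. Seiler. Regret of $H_\infty$ preview controllers. arXiv:2602.01420, 2026.
14. R. H. Middleton, J. Chen, and J. S. Freudenberg. Tracking sensitivity and achievable $H_\infty$ performance in preview control. *Automatica*, 40:1297–1306, 2004.
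15. L. Mirkin. On the approximation of distributed-delay control laws. *Systems Control Lett.*, 51:331–342, 2004.
16. V. P. Motornyi. On the best quadrature formula of the form $\sum_{k=1}^np_kf(x_k)$ for some classes of differentiable periodic functions. *Math. USSR-Izv.*, 8:591–620, 1974.
17. L. Yan and S. Devasia. Precision data-enabled Koopman-type inverse operators for linear systems. *IFAC-PapersOnLine*, 55(37):181–186, 2022.
18. A. A. Zhensykbaev. Best quadrature formula for some classes of periodic differentiable functions. *Math. USSR-Izv.*, 11:1055–1071, 1977.
19. Q. Zou and S. Devasia. Preview-based stable-inversion for output tracking of linear systems. *J. Dyn. Syst. Meas. Control*, 121:625–630, 1999.
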